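# A sharp remainder in the chain rule for the approximate subdifferential

Claude

*Autonomous unpublished manuscript*

The scalarised chain rule for the approximate subdifferential is extended, with an explicit remainder, to the composition of any locally Lipschitz function with any locally Lipschitz mapping between Banach spaces. The remainder vanishes for strongly compactly Lipschitzian mappings. It is the least weak-star closed convex remainder that serves for all mappings whose difference quotients are dominated by those of the given one. We also determine when a rule with a weak-star closure and a bounded convex set of multipliers holds for every Lipschitz inner mapping.

## 0. Introduction

In [7] Jourani and Thibault approach Lagrange multipliers by using exact penalisation to reduce a constrained problem to one of the form

$$(\mathcal P)\qquad \text{minimise } f\circ F(x),\quad x\in X,$$

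where $X$ and $Y$ are Banach spaces and $F\colon X\to Y$, $f\colon Y\to\mathbb R$ are locally Lipschitz. Write $\bar y=F(\bar x)$. Clarke's formula

$$\partial_c(f\circ F)(\bar x)\subset\overline{\mathrm{co}}^{\,*}\bigcup_{y^*\in\partial_cf(\bar y)}\partial_c(y^*\circ F)(\bar x),\tag{1}$$

valid when $\dim Y<\infty$, does not single out a multiplier. Its counterpart for the approximate subdifferential,

$$\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\partial_A(y^*\circ F)(\bar x),\tag{2}$$

does. Formula (2) goes back to Mordukhovich and Ioffe in finite dimensions. Ioffe [4] proved it when $F$ has a strict prederivative with compact values, and the main theorem of [7] gives it when $F$ is strongly compactly Lipschitzian.

Thibault [13] later identified this class with that of compactly Lipschitzian mappings. Related compactness conditions were studied by Ioffe [5]. In Asplund spaces the analogue of (2) for the sequential limiting subdifferential holds for strictly, and for $w^*$-strictly, Lipschitzian mappings [12, 11]. Non-Lipschitz outer functions are treated under qualification conditions in [8, 6, 11]. For a general Lipschitz pair, the rules at the reference point that we know of replace $\partial_A(y^*\circ F)(\bar x)$ by a coderivative of $F$ (see [6, 11]), which the scalar functions $y^*\circ F$ at $\bar x$ need not describe.

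Our aim is to remove the compactness assumption. We prove that, for all Banach spaces and all locally Lipschitz $f$ and $F$,

$$\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\big[\partial_A(y^*\circ F)(\bar x)+R(y^*)\big].\tag{3}$$

The convex set $R(y^*)$ measures how subgradients of $f$ that are weak-star close to $y^*$ act on the difference quotients of $F$. It is $\{0\}$ under the hypothesis of [7]. It is also $\{0\}$ for some pairs in which neither the quotients nor the subgradients are norm compact.

We show that $R(y^*)$ is the least weak-star closed convex remainder valid for all mappings *dominated* by $F$. Roughly, these are the mappings whose quotients are averages of those of $F$, up to compact sets. This gives a necessary and sufficient condition on $(f,F)$ for (2) to hold throughout that class.

In Section 3 we allow a weak-star closure, but no convex hull, and take multipliers in a bounded convex set. For each $f$ we compute the exact worst error over all Lipschitz $F$. In particular, for the norm of $Y$ at $\bar y=0$, formula (2) holds up to closure for every Lipschitz $F$ if and only if $Y$ has the 1-Schur property of Kalenda and Spurný [10].

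## 1. Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $B_X$ for the closed unit ball, $B(x,r)$ for closed balls, $d(C;\cdot)$ for the distance to $C$ and $\mathrm{cl}^*$ for weak-star closure. The family of finite dimensional subspaces of $X$ is $\mathcal F_X$, and $\|x^*\|_L$ is the norm of the restriction of $x^*$ to $L$. "Lipschitz at $x$" means defined and Lipschitz on a neighbourhood of $x$. For any mapping $g$ put

$$\Delta g(x,t;h)=t^{-1}\big(g(x+th)-g(x)\big).$$

For real-valued $g$, Clarke's derivative is $g^\circ(x;h)=\limsup_{x'\to x,\,t\downarrow0}\Delta g(x',t;h)$.

**Definition 1.1.** [3] Let $g$ be a real function, Lipschitz at $\bar x$. For $L\in\mathcal F_X$ put

$$\partial_L^-g(x)=\{x^*\in X^*:\langle x^*,h\rangle\le\liminf_{t\downarrow0}\Delta g(x,t;h)\ \ \forall h\in L\}.$$

The approximate subdifferential is

$$\partial_Ag(\bar x)=\bigcap_{L\in\mathcal F_X}\limsup_{x\to\bar x}\partial^-_Lg(x),$$

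where the upper limit consists of weak-star limits of nets.

We use the following known facts. The last two are special cases of (2).

**Proposition 1.2.** [3, 4, 7] *Let the real functions below be Lipschitz at the points concerned.*

(a) *$\partial_Ag(x)$ is nonempty and weak-star compact, and $g^\circ(x;h)=\max\{\langle x^*,h\rangle:x^*\in\partial_Ag(x)\}$. Thus $\partial_cg(x)=\overline{\mathrm{co}}^{\,*}\partial_Ag(x)$, and subgradients are bounded by any local Lipschitz constant.*

(b) *If $x_i\to x$, $x_i^*\in\partial_Ag(x_i)$ and $x_i^*\to x^*$ weak-star along a net, then $x^*\in\partial_Ag(x)$.*

(c) *At a local minimiser, $0\in\partial_Ag(x)$. For convex $g$, $\partial_Ag$ is the usual subdifferential $\partial g$.*

(d) *$\partial_A(g_1+g_2)(x)\subset\partial_Ag_1(x)+\partial_Ag_2(x)$.*

(e) *If $A$ is continuous and affine with linear part $T$, then $\partial_A(g\circ A)(x)\subset T^*\partial_Ag(Ax)$.*

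(f) *Each element of $\partial_A(\max_{j\le m}g_j)(x)$ lies in $\partial_Ag(x)$ for some $g\in\mathrm{co}\{g_1,\dots,g_m\}$.*

**Lemma 1.3.** *Let $g$ be Lipschitz at $\bar x$, $x^*\in\partial_Ag(\bar x)$, $L\in\mathcal F_X$ and $\varepsilon>0$. Every neighbourhood of $\bar x$ contains a point $x$ such that, for some $r>0$,*

$$g(x+h)\ge g(x)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad(h\in rB_L).$$

PROOF: Choose $x$ near $\bar x$ and $x_0^*\in\partial_L^-g(x)$ with $\|x_0^*-x^*\|_L\le\varepsilon/2$. If no $r$ works, there are $t_n\downarrow0$ and unit vectors $h_n\to h$ in $L$ with $\Delta g(x,t_n;h_n)<\langle x^*,h_n\rangle-\varepsilon$. The Lipschitz property gives $\liminf_{t\downarrow0}\Delta g(x,t;h)\le\langle x_0^*,h\rangle-\varepsilon/2$, a contradiction. ∎

**Lemma 1.4.** *Let $g$ be Lipschitz at $x$ and $q$ be convex and continuous. Suppose that $x$ minimises $g+q$ on a closed convex set $C$. Then there are $x^*\in\partial_Ag(x)$ and $q^*\in\partial q(x)$ with $\langle x^*+q^*,c-x\rangle\ge0$ for all $c\in C$.*

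PROOF: By exact penalisation [1, Proposition 2.4.3], $x$ is a local minimiser of $g+q+\kappa d(C;\cdot)$ for large $\kappa$. Apply Proposition 1.2(c), (d), and note that subgradients of $d(C;\cdot)$ at $x$ are nonpositive on $C-x$. ∎

## 2. The main result

In this section $F\colon X\to Y$ is Lipschitz at $\bar x$ with constant $k$, and $f\colon Y\to\mathbb R$ is Lipschitz at $\bar y=F(\bar x)$ with constant $\ell$. Put

$$Q_\delta(h)=\{\Delta F(x,t;h):x\in B(\bar x,\delta),\ 0<t\le\delta\},\qquad D_\delta=\bigcup_{y\in B(\bar y,\delta)}\partial_Af(y).$$

Here $\delta>0$ is always small enough for the Lipschitz estimates to apply.

**Definition 2.1.** For $y^*\in\partial_Af(\bar y)$ and $h\in X$ let

$$\rho(y^*;h)=\inf_{\delta,V}\ \sup\{\langle z^*-y^*,v\rangle:z^*\in D_\delta\cap V,\ v\in Q_\delta(h)\},$$

where $V$ runs over the weak-star neighbourhoods of $y^*$. The *remainder* of $(f,F)$ at $y^*$ is

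$$R(y^*)=\{r^*\in X^*:\langle r^*,h\rangle\le\rho(y^*;h)\ \ \forall h\in X\}.$$

We have $0\le\rho(y^*;h)\le2\ell k\|h\|$. The identities

$$\Delta F(x,t;h+h')=\Delta F(x+th',t;h)+\Delta F(x,t;h'),\qquad\Delta F(x,t;\lambda h)=\lambda\Delta F(x,\lambda t;h)\quad(\lambda>0)$$

show that $\rho(y^*;\cdot)$ is sublinear. Hence it is the support function of the weak-star compact convex set $R(y^*)$.

REMARKS.

(1) Let $\chi(h)$ be the infimum of the $c>0$ such that $Q_\delta(h)\subset W+cB_Y$ for some $\delta$ and some finite $W$. Let $\omega(y^*)=\inf_{\delta,V}\sup\{\|z^*-y^*\|:z^*\in D_\delta\cap V\}$. Since $V$ can be chosen to make $z^*-y^*$ small on $W$,

$$\rho(y^*;h)\le\omega(y^*)\,\chi(h).$$

If $F$ is strongly compactly Lipschitzian at $\bar x$ [7, Definition 2.1], then for each small $h$ the distance from $\Delta F(x,t;h)$ to some compact set tends to $0$ as $x\to\bar x$ and $t\downarrow0$. So $\chi=0$ and $R(y^*)=\{0\}$. If $f$ is strictly Fréchet differentiable at $\bar y$, then $\omega=0$.

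(2) Suppose that $Y$ has the Dunford–Pettis property, that is, weakly null sequences in $Y^*$ converge uniformly on weakly compact subsets of $Y$. Suppose also that, for each $h$, the sets $D_\delta$ and $Q_\delta(h)$ are relatively weakly compact for small $\delta$. By the Eberlein–Šmulian theorem, $D_\delta$ restricts to a relatively compact subset of $\ell_\infty(Q_\delta(h))$. Pointwise and uniform convergence agree on such a set, so $R(y^*)=\{0\}$.

This applies on $X=Y=L^1[0,1]$ to $F(x)=\varphi\circ x$ and $f=g\circ T$, where $\varphi\colon\mathbb R\to\mathbb R$ and $g\colon\ell_2\to\mathbb R$ are Lipschitz and $T\colon L^1\to\ell_2$ is bounded and linear. Both factors in (1) can then be positive. Take $\bar x=0$, $F(x)=|x|$ and $f(y)=\|(\int_{A_n}y)_n\|_2$, with disjoint sets $A_n$ of positive measure. Every $Q_\delta(1)$ contains all Rademacher functions, so $\chi(1)>0$. The indicators of the $A_n$ form a weak-star null sequence of unit vectors in $\partial f(0)$, so $\omega(0)\ge1$.

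**Definition 2.2.** Let $U$ be a Banach space and let $G\colon X\times U\to Y$ be Lipschitz at $(\bar x,0)$, with $G(\bar x,0)=\bar y$. Denote its sets of quotients by $Q^G_\delta(h,u)$. We say that $G$ is *dominated by $F$* if, for every $(h,u)$ and every small $\varepsilon>0$, there are $\delta>0$ and a finite set $W\subset Y$ with

$$Q_\delta^G(h,u)\subset\mathrm{co}\,Q_\varepsilon(h)+W+\varepsilon B_Y.$$

Thus $F$ is dominated by itself (take $U=\{0\}$), and a strongly compactly Lipschitzian mapping is dominated by a constant one.

The first proposition selects the multiplier. The minimisation in its proof is the device behind multidirectional mean value inequalities, which originate with Clarke and Ledyaev [2].

**Proposition 2.3.** *For every $x^*\in\partial_A(f\circ F)(\bar x)$ there is $y^*\in\partial_Af(\bar y)$ with the following property. Given a finite set $H\subset X$, a weak-star neighbourhood $V$ of $y^*$ and $\delta>0$, there are $x\in B(\bar x,\delta)$, $t\in\,]0,\delta]$ and $z_h^*\in D_\delta\cap V$ $(h\in H)$ such that*

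$$\langle z_h^*,\Delta F(x,t;h)\rangle\ge\langle x^*,h\rangle-\delta\qquad(h\in H).$$

PROOF: Put $\psi(x,u)=f(F(x)+u)$ on $X\times Y$. Since $f\circ F=\psi(\cdot,0)$, Proposition 1.2(e) gives $y^*$ with $(x^*,y^*)\in\partial_A\psi(\bar x,0)$. Definition 1.1, applied to the subspaces $\{0\}\times E$ with $E\in\mathcal F_Y$, shows that $y^*\in\partial_Af(\bar y)$.

Let $L=\mathrm{span}\,H$. Choose $E\in\mathcal F_Y$ and $\varepsilon>0$ such that $\|z^*-y^*\|_E\le2\varepsilon$ implies $z^*\in V$, and such that $\varepsilon(\|h\|+1)\le\delta$ on $H$. By Lemma 1.3 there are $x\in B(\bar x,\delta)$, $u\in Y$ and $r\in\,]0,\delta/3]$ such that $z:=F(x)+u\in B(\bar y,\delta/3)$ and

$$f(F(x+h')+u+e)\ge f(z)+\langle x^*,h'\rangle+\langle y^*,e\rangle-\varepsilon(\|h'\|+\|e\|)\tag{2.1}$$

for all $h'\in rB_L$ and $e\in rB_E$. For $h\in H$ put

$$v_h=F(x+th)-F(x),\qquad a_h=t(\langle x^*,h\rangle-\varepsilon\|h\|-\varepsilon).$$

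Fix $t\in\,]0,\delta]$ so small that $t\|h\|\le r$, $\|v_h\|\le\delta/3$ and $\ell\|v_h\|+|a_h|<\varepsilon r$ for all $h\in H$.

For $h\in H$ consider, on the compact set $[0,1]\times rB_E$, the function

$$\theta(\tau,e)=f(z+\tau v_h+e)-f(z)-\langle y^*,e\rangle+2\varepsilon\|e\|-\tau a_h.$$

We have $\theta(0,0)=0$. Inequality (2.1) with $h'=th$ gives $\theta(1,e)\ge\varepsilon t>0$. With $h'=0$ it gives $\theta(\tau,e)\ge\varepsilon r-\ell\|v_h\|-|a_h|>0$ when $\|e\|=r$. So $\theta$ has a minimiser $(\tau,e)$ with $\tau<1$ and $\|e\|<r$.

At this point $\tau$ can be increased, and $e$ can be moved in every direction of $E$. Lemma 1.4 and Proposition 1.2(e) therefore give $z_h^*\in\partial_Af(z+\tau v_h+e)\subset D_\delta$ with

$$\langle z_h^*,v_h\rangle\ge a_h,\qquad\|z_h^*-y^*\|_E\le2\varepsilon.$$

Thus $z_h^*\in V$, and division by $t$ gives the required inequality. ∎

The second proposition passes from quotients back to subgradients. For $M\subset Y^*$ write

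$$\Sigma_F(M)=\bigcup_{z^*\in M}\partial_A(z^*\circ F)(\bar x).$$

**Proposition 2.4.** *Let $M\subset Y^*$ be nonempty, bounded and convex, let $p$ be a continuous sublinear function on $X$, and let $x^*\in X^*$. Suppose that for every finite $H\subset X$ and $\varepsilon>0$ there are a nonempty finite $M_0\subset M$ and sequences $x_n\to\bar x$, $t_n\to0^+$ with*

$$\max_{z^*\in M_0}\langle z^*,\Delta F(x_n,t_n;h)\rangle-\langle x^*,h\rangle+p(h)\ge-\varepsilon\qquad(h\in H,\ n\in\mathbb N).\tag{2.2}$$

*Then $x^*\in\mathrm{cl}^*\Sigma_F(M)+\partial p(0)$.*

PROOF: Fix a nonzero $L\in\mathcal F_X$ and $\varepsilon>0$. For large $n$ the left side of (2.2) is Lipschitz in $h\in B_L$, with a constant depending only on $k$, $M$, $x^*$ and $p$. Take for $H$ a sufficiently fine finite net of the unit sphere of $L$. The left side is then at least $-2\varepsilon$ on the whole sphere, for large $n$. Put

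$$g_n(x)=\max_{z^*\in M_0}\langle z^*,F(x)-F(x_n)\rangle,\qquad q_n(x)=p(x-x_n)+3\varepsilon\|x-x_n\|-\langle x^*,x-x_n\rangle.$$

The function $g_n+q_n$ vanishes at $x_n$ and is at least $\varepsilon t_n$ on the relative boundary of $x_n+t_nB_L$. Its minimum on this ball is therefore attained at a relative interior point $x_n'$. All subgradients of $p$ lie in $\partial p(0)$. So Lemma 1.4 gives $u_n^*\in\partial_Ag_n(x_n')$ and $p_n^*\in\partial p(0)$ with

$$\|u_n^*+p_n^*-x^*\|_L\le3\varepsilon.$$

By Proposition 1.2(f), $u_n^*\in\partial_A(z_n^*\circ F)(x_n')$ for some $z_n^*\in\mathrm{co}\,M_0$. Along a subsequence, $z_n^*$ converges in norm to some $z^*\in\mathrm{co}\,M_0\subset M$. The sum rule gives

$$u_n^*\in\partial_A(z^*\circ F)(x_n')+k\|z_n^*-z^*\|B_{X^*}.$$

A weak-star cluster point $(u^*,p^*)$ of the bounded sequence $(u_n^*,p_n^*)$ thus satisfies $u^*\in\Sigma_F(M)$, $p^*\in\partial p(0)$ and $\|u^*+p^*-x^*\|_L\le3\varepsilon$.

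Since $L$ and $\varepsilon$ are arbitrary, $x^*\in\mathrm{cl}^*(\Sigma_F(M)+\partial p(0))$. The conclusion follows because $\partial p(0)$ is weak-star compact. ∎

The third proposition shows that the remainder is attained. It uses the classical Steklov average.

**Proposition 2.5.** *Let $y^*\in\partial_Af(\bar y)$ and $h\in X$. There is a mapping $G\colon X\times(\mathbb R\times Y)\to Y$, dominated by $F$, with the following properties:*

(i) *$G(x,a,u)=G_0(x,a)+u$, where $y^*\circ G_0$ is constant;*

(ii) *$\partial_A(f\circ G)(\bar x,0,0)$ contains an element $(x^*,\alpha,y^*)$ with $\langle x^*,h\rangle\ge\rho(y^*;h)$.*

PROOF: Take $w\in Y$ with $\langle y^*,w\rangle=1$, or $w=0$ if $y^*=0$. Put $Pv=v-\langle y^*,v\rangle w$, so that $y^*\circ P=0$. Define

$$A(x,a)=\int_0^1F(x+\tau a^2h)\,d\tau,\qquad G(x,a,u)=\bar y+P(A(x,a)-\bar y)+u.$$

Then $G$ is Lipschitz at $(\bar x,0,0)$, takes the value $\bar y$ there, and satisfies (i).

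The quotient $\Delta A((x,a),t;(h',b))$ is within $k\|h\|\,|2ab+tb^2|$ of

$$\int_0^1\Delta F(x+\tau a^2h,t;h')\,d\tau.$$

This integral lies in the norm closure of $\mathrm{co}\,Q_\varepsilon(h')$ when $(x,a,t)$ is near $(\bar x,0,0)$. Also, $P-I$ maps bounded sets to totally bounded sets. Hence $G$ is dominated by $F$.

By Definition 2.1 there are nets $x_i\to\bar x$, $t_i\to0^+$, $y_i\to\bar y$ and $z_i^*\in\partial_Af(y_i)$ such that $z_i^*\to y^*$ weak-star and

$$\liminf_i\langle z_i^*-y^*,v_i\rangle\ge\rho(y^*;h),\qquad v_i=\Delta F(x_i,t_i;h).$$

Let $\xi_i=(x_i,\sqrt{t_i},u_i)$, where $u_i$ is determined by $G(\xi_i)=y_i$. Then $\xi_i\to(\bar x,0,0)$. Since $f(y)=(f\circ G)(x_i,\sqrt{t_i},u_i+y-y_i)$, Proposition 1.2(e) gives $x_i^*$ and $\alpha_i$ with

$$(x_i^*,\alpha_i,z_i^*)\in\partial_A(f\circ G)(\xi_i).$$

For $a\ne0$ we have $A(x+sh,a)=a^{-2}\int_s^{s+a^2}F(x+\sigma h)\,d\sigma$. So the derivative of $G$ at $(x,a,u)$ in the direction $d_i=(h,0,-Pv_i)$ exists and equals $P(\Delta F(x,a^2;h)-v_i)$. It is continuous near $\xi_i$ and vanishes at $\xi_i$. Therefore $(f\circ G)^\circ(\xi_i;\pm d_i)=0$, and every subgradient at $\xi_i$ annihilates $d_i$. Using $y^*\circ P=0$, we obtain

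$$\langle x_i^*,h\rangle=\langle z_i^*,Pv_i\rangle=\langle z_i^*-y^*,v_i\rangle-\langle y^*,v_i\rangle\langle z_i^*-y^*,w\rangle.$$

The last product tends to $0$. The net $(x_i^*,\alpha_i)$ is eventually bounded, and by Proposition 1.2(b) any of its weak-star cluster points gives (ii). ∎

**Theorem 2.6.** *Let $X$ and $Y$ be Banach spaces, let $F\colon X\to Y$ be Lipschitz at $\bar x$, and let $f\colon Y\to\mathbb R$ be Lipschitz at $\bar y=F(\bar x)$.*

(a) *One has*

$$\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\big[\partial_A(y^*\circ F)(\bar x)+R(y^*)\big].$$

(b) *For each $y^*\in\partial_Af(\bar y)$ let $S(y^*)\subset X^*$ be weak-star closed and convex. The inclusion*

$$\partial_A(f\circ G)(\bar x,0)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\big[\partial_A(y^*\circ G)(\bar x,0)+S(y^*)\times\{0\}\big]\tag{2.3}$$

*holds for every $G$ dominated by $F$ if and only if $R(y^*)\subset S(y^*)$ for every $y^*\in\partial_Af(\bar y)$.*

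PROOF: (a) Let $x^*\in\partial_A(f\circ F)(\bar x)$ and take $y^*$ from Proposition 2.3. Given a finite $H$ and $\varepsilon>0$, choose $\delta\le\varepsilon/2$ and $V$ such that

$$\langle z^*-y^*,v\rangle\le\rho(y^*;h)+\varepsilon/2\qquad(h\in H,\ z^*\in D_\delta\cap V,\ v\in Q_\delta(h)).$$

Proposition 2.3, applied with $\delta/n$, gives $x_n\to\bar x$ and $t_n\to0^+$ such that

$$\langle y^*,\Delta F(x_n,t_n;h)\rangle\ge\langle x^*,h\rangle-\rho(y^*;h)-\varepsilon\qquad(h\in H).$$

Apply Proposition 2.4 with $M=\{y^*\}$ and $p=\rho(y^*;\cdot)$. As $\partial_A(y^*\circ F)(\bar x)$ is weak-star closed, we get $x^*\in\partial_A(y^*\circ F)(\bar x)+R(y^*)$.

(b) Let $G$ be dominated by $F$, and let $\rho_G$ and $R_G$ refer to the pair $(f,G)$. Fix $y^*$, $(h,u)$ and $\eta>0$. Choose $\varepsilon\le\eta$ and $V$ such that $\langle z^*-y^*,v\rangle\le\rho(y^*;h)+\eta$ for $z^*\in D_\varepsilon\cap V$ and $v\in Q_\varepsilon(h)$. The same bound then holds for $v\in\mathrm{co}\,Q_\varepsilon(h)$.

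Take $\delta\le\varepsilon$ and $W$ from Definition 2.2, and shrink $V$ so that $|\langle z^*-y^*,w\rangle|\le\eta$ for $z^*\in V$ and $w\in W$. This gives

$$\rho_G(y^*;(h,u))\le\rho(y^*;h)+(2+2\ell)\eta.$$

Hence $R_G(y^*)\subset R(y^*)\times\{0\}$. Part (a), applied to $G$, proves sufficiency.

Conversely, fix $y^*$ and $h$, and take $G$ and $(x^*,\alpha,y^*)$ from Proposition 2.5. By (2.3),

$$(x^*,\alpha,y^*)\in\partial_A(z^*\circ G)(\bar x,0,0)+S(z^*)\times\{0\}$$

for some $z^*\in\partial_Af(\bar y)$. By property (i) and Proposition 1.2(a), every subgradient of $z^*\circ G$ has last component $z^*$. Thus $z^*=y^*$. The only subgradient of $y^*\circ G$ is $(0,0,y^*)$, so $x^*\in S(y^*)$.

The support function of $S(y^*)$ therefore majorises $\rho(y^*;\cdot)$. Separation gives $R(y^*)\subset S(y^*)$. ∎

By Remark (1), part (a) contains [7, Theorem 2.5]. The next result gives the exact substitute for the hypothesis of that theorem: the quotients of $F$ need only be asymptotically compact as measured by $f$.

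**Corollary 2.7.** *For $f$ and $F$ as in Theorem 2.6, the following are equivalent:*

(i) *formula (2) holds for $f\circ G$ at $(\bar x,0)$, for every $G$ dominated by $F$;*

(ii) *$R(y^*)=\{0\}$ for every $y^*\in\partial_Af(\bar y)$;*

(iii) *for every $h\in X$ and $\varepsilon>0$ there are $\delta>0$ and a finite $W\subset Y$ such that each $v\in Q_\delta(h)$ admits $w\in W$ with $f^\circ(y;\pm(v-w))\le\varepsilon$ for all $y\in B(\bar y,\delta)$.*

PROOF: Theorem 2.6(b) shows that (i) and (ii) are equivalent. The inequality in (iii) means that $|\langle z^*,v-w\rangle|\le\varepsilon$ for all $z^*\in D_\delta$. It implies $\langle z^*-y^*,v\rangle\le\langle z^*-y^*,w\rangle+2\varepsilon$, so (iii) implies (ii).

Assume (ii). Note that $-\Delta F(x,t;h)=\Delta F(x+th,t;-h)$. Hence each $y^*\in\partial_Af(\bar y)$ has a weak-star open neighbourhood $V$ such that, for small $\delta$,

$$|\langle z^*-y^*,v\rangle|\le\varepsilon/3\qquad(z^*\in D_\delta\cap V,\ v\in Q_\delta(h)).$$

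Finitely many of these neighbourhoods, belonging to $y_1^*,\dots,y_m^*$, cover $\partial_Af(\bar y)$. By weak-star compactness of balls and Proposition 1.2(b), they cover $D_\delta$ for small $\delta$. Since $Q_\delta(h)$ is bounded, it has a finite subset $W$ such that each $v\in Q_\delta(h)$ admits $w\in W$ with $|\langle y_j^*,v-w\rangle|\le\varepsilon/3$ for all $j$. Then $|\langle z^*,v-w\rangle|\le\varepsilon$ for all $z^*\in D_\delta$. ∎

REMARKS.

(3) The necessity statements concern the whole dominated class. For a single pair, (2) may hold although $R(y^*)\ne\{0\}$. Take $F(x)=|x|$ and $f=\|\cdot\|$ on $L^2[0,1]$, at $0$. The multiplier $|x^*|$ serves for each $x^*$ in the unit ball, while the Rademacher functions give $\rho(0;1)\ge1$.

(4) The multiplier in Theorem 2.6(a) also satisfies the coderivative relation

$$(x^*,-y^*)\in\ell(k+1)\,\partial_Ad(\mathrm{Gr}F;\bar x,\bar y),$$

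where $\mathrm{Gr}F$ is the graph of $F$. Indeed, the local estimate $\|y-F(x)\|\le(k+1)d(\mathrm{Gr}F;x,y)$ of [7, Proposition 1.8] gives

$$\psi(x+h,u-v)-\psi(x,u)\le\ell(k+1)\,d(\mathrm{Gr}F;x+h,F(x)+v).$$

Now apply Definition 1.1 to $(x^*,y^*)\in\partial_A\psi(\bar x,0)$.

(5) The usual reduction to distance functions applies. Let $K\subset Y$ be closed, with $\bar y\in K$, and suppose that $d(F^{-1}(K);x)\le\kappa d(K;F(x))$ near $\bar x$. Put $f=\kappa d(K;\cdot)$. The subdifferential of a distance function can be computed from Dini $\varepsilon$-subgradients at points of the set [7, Proposition 1.6]. Hence $\partial_Ad(F^{-1}(K);\bar x)\subset\partial_A(f\circ F)(\bar x)$, and Theorem 2.6(a) estimates the left side. Taking $K$ to be an epigraph treats lower semicontinuous outer functions under this metric qualification.

## 3. The chain rule up to closure

We now fix $f$, Lipschitz at $\bar y$, and let $F$ vary.

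**Definition 3.1.** For a nonempty bounded convex set $M\subset Y^*$ let

$$s(f,M)=\sup\Big\{\limsup_n\Delta f(y_n,t_n;v_n)-\sup_{z^*\in M}\limsup_n\langle z^*,v_n\rangle\Big\}.$$

The outer supremum is over all sequences $y_n\to\bar y$, $t_n\to0^+$ and $v_n\in B_Y$.

This number is finite, and taking $v_n=0$ shows that it is nonnegative. Below, $\mathbb R^2$ has the Euclidean norm and $h_0=(1,0)$.

**Proposition 3.2.** *Given sequences as in Definition 3.1, there is a mapping $F$ from a neighbourhood of $0\in\mathbb R^2$ into $Y$ such that $F(0)=\bar y$, every $k>1$ is a Lipschitz constant of $F$ at $0$, and*

$$(f\circ F)^\circ(0;h_0)\ge\limsup_n\Delta f(y_n,t_n;v_n),\qquad(z^*\circ F)^\circ(0;h_0)\le\limsup_n\langle z^*,v_n\rangle\quad(z^*\in Y^*).$$

PROOF: Put $r_n=e^{-n^2}$. Passing to a subsequence, we may assume that $\Delta f(y_n,t_n;v_n)$ converges to its original upper limit, that $\|y_n-\bar y\|\le r_n/n$, and that $t_n\le r_n$. This does not increase $\limsup_n\langle z^*,v_n\rangle$.

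Set $\gamma(r_n)=y_n$ and $v(r_n)=v_n$. On each $[r_{n+1},r_n]$ interpolate $\gamma$ affinely in $r$, and $v$ affinely in $\log r$. For $0<r'\le r\le r_n$ we have

$$\|\gamma(r)-\gamma(r')\|\le\frac2n(r-r'),\qquad\|v(r)-v(r')\|\le\frac1n\log\frac r{r'}\le\frac{r-r'}{nr'}.$$

Define $F(0)=\bar y$ and $F(\xi)=\gamma(|\xi|)+\xi_1v(|\xi|)$ for $0<|\xi|\le r_1$. For $|\xi'|\le|\xi|\le r_n$ and $\xi\ne0$, these estimates give

$$\|F(\xi)-F(\xi')-(\xi_1-\xi_1')v(|\xi|)\|\le\frac3n|\xi-\xi'|.\tag{3.1}$$

Here $v(|\xi|)\in\mathrm{co}\{v_m:m\ge n\}$. This proves the Lipschitz assertion and the second inequality.

Finally, $F(0,r_n)=y_n$ and $|(t_n,r_n)|\le\sqrt2\,r_n\le r_{n-1}$. By (3.1) and the estimate for $v$,

$$\|\Delta F((0,r_n),t_n;h_0)-v_n\|\le\frac4{n-1}\qquad(n\ge2).$$

Since $f$ is Lipschitz at $\bar y$, the first inequality follows. ∎

**Theorem 3.3.** *Let $f$ be Lipschitz at $\bar y$ and let $M\subset Y^*$ be nonempty, bounded and convex. For every Banach space $X$ and every $F\colon X\to Y$ which is Lipschitz at $\bar x$ with constant $k$ and has $F(\bar x)=\bar y$,*

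$$\partial_A(f\circ F)(\bar x)\subset\mathrm{cl}^*\Big(\bigcup_{z^*\in M}\partial_A(z^*\circ F)(\bar x)\Big)+k\,s(f,M)B_{X^*}.$$

*No smaller nonnegative constant can replace $s(f,M)$, even if $X=\mathbb R^2$ and $\mathrm{cl}^*$ is replaced by $\overline{\mathrm{co}}^{\,*}$.*

PROOF: Put $p(h)=k\,s(f,M)\|h\|$. Let $x^*\in\partial_A(f\circ F)(\bar x)$, $H=\{h_1,\dots,h_m\}$ and $\varepsilon>0$. Lemma 1.3 gives $x_n\to\bar x$ and $t_n\to0^+$ with

$$\liminf_n\Delta(f\circ F)(x_n,t_n;h)\ge\langle x^*,h\rangle\qquad(h\in H).$$

The quotient on the left equals $\Delta f(F(x_n),t_n;v_n)$, where $v_n=\Delta F(x_n,t_n;h)$ has norm at most $k\|h\|$ for large $n$. Rescaling in Definition 3.1 shows that, along every subsequence,

$$\langle x^*,h\rangle\le\sup_{z^*\in M}\limsup_n\langle z^*,\Delta F(x_n,t_n;h)\rangle+p(h).$$

So there are $z_1^*\in M$ and a subsequence along which

$$\langle z_1^*,\Delta F(x_n,t_n;h_1)\rangle\ge\langle x^*,h_1\rangle-p(h_1)-\varepsilon.$$

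Repeat this for $h_2,\dots,h_m$, each time within the preceding subsequence. We obtain (2.2) with $M_0=\{z_1^*,\dots,z_m^*\}$, and Proposition 2.4 gives the inclusion.

Suppose that the convexified inclusion holds on $\mathbb R^2$ with a constant $s'\ge0$. Apply it to the mapping of Proposition 3.2 and compare support functions at $h_0$. For every $k>1$ this gives

$$\limsup_n\Delta f(y_n,t_n;v_n)\le\sup_{z^*\in M}\limsup_n\langle z^*,v_n\rangle+ks'.$$

Hence $s(f,M)\le s'$. ∎

**Corollary 3.4.** *For $f$ Lipschitz at $\bar y$, the following are equivalent, where $F$ ranges over the mappings Lipschitz at $\bar x$ with $F(\bar x)=\bar y$:*

(i) *Clarke's formula (1) holds for all $F$ on $X=\mathbb R^2$;*

(ii) *$\partial_A(f\circ F)(\bar x)\subset\mathrm{cl}^*\Sigma_F(\partial_cf(\bar y))$ for all $F$ on all Banach spaces $X$;*

(iii) *$s(f,\partial_cf(\bar y))=0$.*

PROOF: By Proposition 1.2(a), formula (1) is equivalent to $\partial_A(f\circ F)(\bar x)\subset\overline{\mathrm{co}}^{\,*}\Sigma_F(\partial_cf(\bar y))$. Apply Theorem 3.3. ∎

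For convex $f$, assertion (ii) is formula (2) up to closure. For nonconvex $f$, its multipliers are Clarke subgradients.

Let $c\ge1$. By Kalenda [9, Proposition 5.1], $Y$ has the $c$-Schur property of [10] if and only if every bounded sequence $(v_n)$ in $Y$ satisfies

$$\limsup_n\|v_n\|\le c\sup_{\|z^*\|\le1}\limsup_n\langle z^*,v_n\rangle.\tag{3.2}$$

**Corollary 3.5.** *For a Banach space $Y$ and $c\ge1$, the following are equivalent:*

(i) *$Y$ has the $c$-Schur property;*

(ii) *for every Banach space $X$, every $F\colon X\to Y$ Lipschitz at $\bar x$, and every $f$ Lipschitz at $F(\bar x)$ with constant $1$,*

$$\partial_A(f\circ F)(\bar x)\subset\mathrm{cl}^*\bigcup_{\|y^*\|\le c}\partial_A(y^*\circ F)(\bar x);$$

(iii) *this inclusion holds whenever $f=\|\cdot\|$, $X=\mathbb R^2$ and $F(\bar x)=0$.*

PROOF: In (ii) we have $\Delta f(y_n,t_n;v_n)\le\|v_n\|$ for large $n$, with equality when $f=\|\cdot\|$ and $y_n=0$. So (3.2) implies $s(f,cB_{Y^*})=0$ for all such $f$. Conversely, $s(\|\cdot\|,cB_{Y^*})=0$ at $\bar y=0$ implies (3.2). Apply Theorem 3.3. ∎

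REMARK. The space $\ell_1$ has the 1-Schur property [10]. Its norm at $0$ therefore satisfies (2) up to closure, for every Lipschitz inner mapping. The closure cannot be omitted. Take the mapping constructed in Proposition 3.2 from $y_n=0$ and the unit vectors $v_n=e_n$. The coordinate functionals lie in $\partial\|\cdot\|(0)$ and tend weak-star to $0$, so $\rho(0;h_0)\ge1$. By Corollary 2.7, formula (2) fails for some Lipschitz mapping into $\ell_1$.
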